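# Averaged Richardson Iteration: A Short Proof of the Corrected Error Bound for DONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated method DONE of Dinh et al. approximates a Newton direction by averaging local Richardson iterates. Its main theorem asserts that, after $k$ local steps, this average is within $O(\nu/k^2)$ of the centralized iterate, where $\nu$ measures Hessian heterogeneity. That statement is false as printed, so we cannot prove it at its printed strength. First, we prove the sharp replacement from one telescoping identity. It gives the printed rate for exactly those step-size schedules for which that rate is true. Second, we deduce a corrected global linear-quadratic convergence theorem. Finally, one-dimensional examples show why the corrections are needed.

**Index Terms.** Federated learning, Richardson iteration, inexact Newton methods.

Newton's method needs few iterations, but its linear system involves the Hessians of all workers, which are expensive to transmit. In DONE [1], each worker instead runs the Richardson iteration with its own Hessian, and an aggregator averages the results. The analysis therefore depends on one question: *how far is the average of the local iterates from the iterate for the average Hessian?*

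Theorem 1 of [1] answers it by expanding matrix powers and truncating. This approach meets two obstacles. The remainders grow with the number of steps, and their higher-order terms must be controlled by a second moment, although the matrices need not commute. We avoid both by using an exact identity. Our contributions are as follows.

- We give a *short, self-contained proof* of the corrected main theorem, with optimal constants and a wider range of step sizes.
- We prove *global linear-quadratic convergence* under an explicit condition on the damping. If $\delta$ is the relative error of the direction and $\kappa$ is the condition number, we need $\delta<1$ rather than $\delta\kappa<1$.
- We give *counterexamples* to Theorems 1–3 and Lemma 1 of [1] as printed. These concern the guarantees of [1], not its experiments.

## I. Related Work

**Distributed Newton-type methods.** The algorithm, the parameter $\nu$ and the error decomposition $E_1+E_2$ come from [1]. So does the observation that first-order terms cancel when Richardson iterates are averaged. The same cancellation appears earlier, for averaged inverse Hessians, in the analyses of DANE [2] and GIANT [3]. We know of no other proof or correction of the theorem in [1].

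**Local updates and matrix inequalities.** Charles and Konečný [4] describe local steps on quadratics by matrix polynomials. The analyses of SCAFFOLD in [5], [6] use Hessian similarity. For quadratics, $\nu$ is the square of the averaged similarity constant of [6]. Our identity is the discrete form of the standard second-order Duhamel expansion. The resulting estimate is an operator-norm relative of a trace inequality of Laptev and Safarov [7]. We claim no novelty for this tool.

**Damped and inexact Newton methods.** The adaptive step size and the two-phase argument for the gradient norm are due to Polyak and Tremba [8]. Measuring inexactness by the residual follows Dembo, Eisenstat and Steihaug [9]. We use these ideas, but our proofs invoke no result from the references.

## II. Averaged Richardson Iteration: The Corrected Error Bound

### A. Optimization Problem

We write $\mathbb{E}X_i=\frac1n\sum_{i=1}^nX_i$ for the average over $n$ workers. Vector norms are Euclidean and matrix norms are spectral. The task is to find the minimizer $w^*$ of $f=\mathbb{E}f_i$ on $\mathbb{R}^d$.

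At a point $w_t$, put $g_t=\nabla f(w_t)$ and $H_t=\nabla^2f(w_t)$. DONE starts from $d_{i,t}^0=0$ and computes

$$
d_{i,t}^r=\bigl(I-\alpha\nabla^2f_i(w_t)\bigr)d_{i,t}^{r-1}-\alpha g_t,\qquad r=1,\dots,R.
$$

It then sets $d_t^R=\mathbb{E}d_{i,t}^R$ and $w_{t+1}=w_t+\eta_td_t^R$. The step size $\eta_t$ is specified in Section III.

### B. Challenges to the Error Analysis

Let $A_1,\dots,A_n$ be symmetric positive definite matrices and let $b\in\mathbb{R}^d$. Define

$$
A=\mathbb{E}A_i,\qquad x^*=A^{-1}b,\qquad \hat\lambda_{\max}=\max_i\lambda_{\max}(A_i),\qquad \nu=\|\mathbb{E}A_i^2-A^2\|.
$$

With $B=I-\alpha A$ and $B_i=I-\alpha A_i$, the centralized and local iterations are

$$
x_k=Bx_{k-1}+\alpha b,\qquad x_{i,k}=B_ix_{i,k-1}+\alpha b.
$$

Put $E_1=\|x_k-x^*\|$ and $E_2=\|\mathbb{E}x_{i,k}-x_k\|$. The central assertion of [1, Theorem 1] is that, when $x_{i,0}=x_0$ and $0<\alpha\le\min\{1/k,1/\hat\lambda_{\max}\}$,

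$$
E_2=O\Bigl(\frac{\nu}{k^2}\bigl(\|b\|+\|x_0\|\bigr)\Bigr).\tag{1}
$$

The argument there writes $B^k=I-k\alpha A+O(\alpha^2A^2)$ and treats the implied constant as independent of $k$. However, the quadratic term has coefficient $\binom k2$, which cancels the claimed decay when $\alpha=1/k$.

### C. Richardson Iteration Review

Induction on $k$ gives the two standard formulas

$$
x_k-x^*=B^k(x_0-x^*),\qquad x_k=B^kx_0+\alpha\sum_{j<k}B^jb,\tag{2}
$$

and their analogues for each worker. All summation indices other than $i$ are nonnegative integers, and empty sums are zero.

### D. Main Theorem

**Theorem 1.** *If $0<\alpha<2/\lambda_{\max}(A)$, then $x_k\to x^*$. If $0<\alpha<2/\hat\lambda_{\max}$, then also $x_{i,k}\to A_i^{-1}b$ for every $i$.*

*If $x_{i,0}=x_0$ for every $i$ and $0<\alpha\le2/\hat\lambda_{\max}$, then for every $k\ge0$ we have $\|\mathbb{E}x_{i,k}-x^*\|\le E_1+E_2$, where $E_1\le\|B^k\|\,\|x_0-x^*\|$ and*

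$$
E_2\le\nu\left[\binom k2\alpha^2\|x_0\|+\binom k3\alpha^3\|b\|\right].\tag{3}
$$

Section VI-A contains the proof. The following remarks relate the theorem to the printed statement.

- Neither coefficient in (3) can be reduced (Section IV-A).
- On the range $\alpha\le1/k$ used in [1], the bound gives $E_2\le\nu(\|x_0\|/2+\|b\|/6)$. There is no decay in $k$ in general. If the constant in (1) is allowed to depend on $k$, this already proves (1).
- With a constant independent of $k$, estimate (1) follows from (3) when $\alpha=O(k^{-2})$. For the initialization $x_0=0$ used by DONE, $\alpha=O(k^{-5/3})$ suffices. Both conditions are necessary for (1) to hold for all data (Section IV-A).
- The local limits are asserted in [1] under $\alpha<2/\lambda_{\max}(A)$ alone. This is not sufficient (Section IV-A).

## III. Convergence and Complexity Analysis

### A. Convergence analysis

**Assumption 1.** Each $f_i$ is twice continuously differentiable, $\nabla^2f$ is $M$-Lipschitz, and $\lambda I\preceq\nabla^2f\preceq LI$ with $\lambda>0$. We write $\kappa=L/\lambda$.

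**Assumption 2.** At every iterate, the matrices $A_i=\nabla^2f_i(w_t)$ are positive definite, have eigenvalues in $[\mu,\hat\lambda_{\max}]$, and satisfy $\|\mathbb{E}A_i^2-A^2\|\le\nu$. Here $\mu=0$ is allowed.

Assumption 1 is the setting of [1]. Assumption 2 makes explicit that $\hat\lambda_{\max}$ and $\nu$ now denote bounds valid at all iterates. For $0<\alpha\le1/\hat\lambda_{\max}$ and $R\ge1$, define

$$
\delta=(1-\alpha\lambda)^R+\nu\min\left\{\binom R3\alpha^3L,\ \frac1{\lambda\mu}\right\},\tag{4}
$$

with $1/0=\infty$. In particular, if $\nu<\lambda\mu$ and $\alpha$ is fixed, then $\delta<1$ for all large $R$.

When $\delta<1$, we choose $\beta>0$ and $\eta_t$ so that

$$
M(1+\delta)^2\beta\le(1-\delta)\lambda^2,\qquad \eta_t=\min\{1,\beta/\|g_t\|\}.\tag{5}
$$

The choice $\beta=\lambda^2/L$ of [1] is admissible whenever $M(1+\delta)^2\le(1-\delta)L$, and hence for all quadratic losses.

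**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, that $\delta<1$, and that the step size satisfies (5). Put $u_t=\|g_t\|/\beta$. Then $\|w_t-w^*\|\le\beta u_t/\lambda$, and*

$$
u_{t+1}\le
\begin{cases}
u_t-\frac{1-\delta}2, & u_t>1,\\[3pt]
\delta u_t+\frac{1-\delta}2u_t^2, & u_t\le1.
\end{cases}\tag{6}
$$

*Consequently, $u_t\le1$ and $u_{t+1}\le\frac{1+\delta}2u_t$ for all*

$$
t\ge t_0:=\max\left\{0,\left\lceil\frac{2(u_0-1)}{1-\delta}\right\rceil\right\}.
$$

Thus DONE converges from every starting point. The proof is in Section VI-B.

### B. Complexity analysis

After time $t_0$, the rate depends on which term of (6) dominates. Both theorems below assume the hypotheses of Lemma 1. They are proved in Sections VI-C and VI-D.

**Theorem 2 (linear regime).** *If $t\ge t_0$ and $u_t\le4\delta$, then $u_{t+s}\le e^4\delta^su_t$ for every $s\ge1$.*

**Theorem 3 (quadratic regime).** *If $t\ge t_0$ and $u_t>4\delta$, then $u_t\le\frac43\left(\frac34\right)^{2^{t-t_0}}$.*

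To obtain $\|w_T-w^*\|\le\epsilon$, it suffices that $u_T\le\tau:=\lambda\epsilon/\beta$. Suppose $\tau<1$ and set

$$
T_1=t_0+\left\lceil\log_2\log_{4/3}\frac4{3\tau}\right\rceil.
$$

Theorem 3 gives $u_{T_1}\le\max\{\tau,4\delta\}$. Hence $T=T_1$ iterations suffice if $4\delta\le\tau$. Otherwise, by Theorem 2, it suffices to take

$$
T=T_1+\left\lceil\frac{4+\log(1/\tau)}{\log(1/\delta)}\right\rceil.
$$

Each iteration uses two communication rounds.

### C. Comparison with the original analysis

The proof of Theorem 1 in [1] expands the powers and their sums, truncates both, and subtracts the remainders. Restoring the missing coefficients does not complete it, because the differences $\mathbb{E}A_i^j-A^j$ for $j\ge3$ must still be bounded in terms of $\nu$. Our proof has no remainder. Every term of its one identity contains exactly two centered factors, and the binomial coefficients in (3) count the terms.

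The convergence proof in [1] applies a theorem of [8] about exact Newton iterates to inexact ones. We instead prove one inequality for the gradient norm. A transposition removes the factor $\kappa$ from its linear term.

## IV. Counterexamples and Discussion

All examples have $d=1$.

### A. Effect of $\alpha$ and $k$

Fix $0<a\le1/2$ and take $n=2$, $A_1=a/2$ and $A_2=3a/2$. Then $A=a$, $\nu=a^2/4$ and $\hat\lambda_{\max}<1$, so [1] allows every $0<\alpha\le1/k$. For such $\alpha$ and $2\le j\le k$, the binomial theorem gives

$$
\mathbb{E}B_i^j-B^j=\sum_{1\le l\le j/2}\binom j{2l}(\alpha^2\nu)^lB^{j-2l}\ge(1-a)\binom j2\alpha^2\nu.
$$

Here we kept the term $l=1$ and used $B^{j-2}\ge B^k\ge1-k\alpha a\ge1-a$. For $x_0,b\ge0$, formula (2) now yields

$$
E_2\ge(1-a)\,\nu\left[\binom k2\alpha^2x_0+\binom k3\alpha^3b\right].\tag{7}
$$

Letting $a\to0$ shows that both coefficients in (3) are optimal.

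Now fix $a=1/2$. If (1) holds, then (7) with $(x_0,b)=(1,0)$ forces $\alpha=O(k^{-2})$. With $(x_0,b)=(0,1)$, it forces $\alpha=O(k^{-5/3})$. In the latter case, the permitted choice $\alpha=1/k$ gives

$$
\liminf_{k\to\infty}E_2\ge\frac1{192}.
$$

Thus (1) fails even if its constant may depend on the matrices.

For the same matrices, $\alpha=3$ satisfies $\alpha<2/\lambda_{\max}(A)$, but $B_2=-5/4$. With $b=0$ and $x_{2,0}=1$, the second local iteration diverges.

### B. Effect of Heterogeneity on Convergence

Write $\delta'=\|(I-\alpha A)^R\|+O(\nu L/R^2)$ for the accuracy claimed in [1]. When there is no damped phase, Lemma 1 of [1] asserts that $\|w_t-w^*\|\le Q_t+S_t$ for $t\ge1$, where

$$
Q_t=\frac{2t\gamma^{2^t}}{\kappa(1-\gamma^{2^t})},\qquad S_t=(\delta'\kappa)^t\|w_0-w^*\|,\qquad \gamma=\frac{L\|g_0\|}{2\lambda^2}.
$$

Its Theorem 2 asserts the bound $2S_t$ when $S_t\ge Q_t$ and $\delta'\kappa<1$. Its Theorem 3 asserts the bound $2Q_t$ when $S_t<Q_t$.

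Take $f_1(w)=50w^2$, $f_2(w)=450w^2$, $\lambda=100$, $L=1000$ and $w_0=1/500$. Then $w^*=0$, $g_0=1$ and $\gamma=1/20$, and the formula in [1] gives no damped phase. Let $\alpha=1/R$ with $R\ge1000$, and use the original choice $\beta=\lambda^2/L=10$. By (2),

$$
|g_{t+1}|=\bigl|\,|g_t|-c\min\{|g_t|,10\}\bigr|,\qquad c=500\,\mathbb{E}\frac{1-(1-A_i/R)^R}{A_i}\ge\frac52(1-e^{-100})>2.
$$

This map sends both $[1,10]$ and $[10,10(c-1)]$ into $[1,10(c-1)]$. Hence $|w_t|\ge1/500$ for all $t$.

For large $R$, however, $0<\delta'\kappa<1/5$, so Lemma 1 and Theorem 2 of [1] predict $w_t\to0$. Moreover, $S_1<1/2500<Q_1=1/1995$, so its Theorem 3 predicts $|w_1|\le2/1995<1/500$. All three conclusions fail.

### C. Effect of Damping

The damping must account for $M$, even without heterogeneity. Take $n=1$, $\sigma=10^{-3}$ and

$$
f'(w)=100w+900\sigma\tanh(w/\sigma).
$$

Again $\lambda=100$ and $L=1000$. With $R=1000$ and $\alpha=1/R$, we have $\delta'\le e^{-100}$. The undamped update is the continuous odd map

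$$
N(w)=w-\bigl[1-(1-\alpha f''(w))^R\bigr]\frac{f'(w)}{f''(w)}.
$$

As $w\to0$, we have $N(w)/w\to0$. On the other hand, $f'(3\sigma)>1190\sigma$ and $f''(3\sigma)<110$, so $N(3\sigma)<-3\sigma$. Therefore $N(w_0)=-w_0$ for some $w_0\in(0,3\sigma)$. Since $|f'(\pm w_0)|<10=\lambda^2/L$, the original rule selects $\eta_t=1$. DONE then alternates between $w_0$ and $-w_0$ forever.

## V. Conclusion

The printed $O(\nu/k^2)$ guarantee for DONE does not hold on its stated range of step sizes. One telescoping identity gives the sharp bound (3), and a matching example determines when the printed rate is valid. With the accuracy (4) below one and the damping (5), DONE has global linear-quadratic convergence.

## VI. Proofs

### A. Proof of Theorem 1

The limits and the bound on $E_1$ follow from the first formula in (2), since the strict step-size conditions give $\|B\|<1$ and $\|B_i\|<1$, respectively. The bound by $E_1+E_2$ is the triangle inequality.

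To prove (3), put $\Delta_i=B_i-B$. Then

$$
\mathbb{E}\Delta_i=0,\qquad \|\mathbb{E}\Delta_i^2\|=\alpha^2\nu,\qquad \|B\|\le q:=\max_i\|B_i\|\le1.
$$

Telescoping from the left and from the right gives

$$
B_i^k-B^k=\sum_{r+j=k-1}B^r\Delta_iB_i^j,\qquad B_i^j=B^j+\sum_{s+m=j-1}B_i^s\Delta_iB^m.
$$

Substitute the second formula into the first and average. The terms $B^r\Delta_iB^j$ average to zero, leaving

$$
\mathbb{E}B_i^k-B^k=\sum_{r+s+m=k-2}B^rV_sB^m,\qquad V_s:=\mathbb{E}[\Delta_iB_i^s\Delta_i].\tag{8}
$$

Since $\Delta_i$ and $B_i$ are symmetric, $-q^s\Delta_i^2\preceq\Delta_iB_i^s\Delta_i\preceq q^s\Delta_i^2$. Averaging gives

$$
\|V_s\|\le q^s\alpha^2\nu.\tag{9}
$$

The sum in (8) has $\binom k2$ terms, so $\|\mathbb{E}B_i^k-B^k\|\le\binom k2\alpha^2\nu$ for every $k$. Finally, (2) gives

$$
\mathbb{E}x_{i,k}-x_k=(\mathbb{E}B_i^k-B^k)x_0+\alpha\sum_{j<k}(\mathbb{E}B_i^j-B^j)b,
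$$

and $\sum_{j<k}\binom j2=\binom k3$ yields (3). ∎

### B. Proof of Lemma 1

Fix $t$ and take $A_i=\nabla^2f_i(w_t)$, so that $A=H_t$. Then $0\preceq B\preceq(1-\alpha\lambda)I$ and $q\le1-\alpha\mu$. By (2), $d_t^R=-Pg_t$, where

$$
P=\alpha\sum_{j<R}\mathbb{E}B_i^j
$$

is symmetric.

We first show that $\|I-PA\|\le\delta$. Apply Theorem 1 with $k=R$, $x_0=0$ and $b=Av$, where $v$ is any unit vector. Then $\mathbb{E}x_{i,R}-x^*=(PA-I)v$, while

$$
E_1\le(1-\alpha\lambda)^R,\qquad E_2\le\nu\binom R3\alpha^3L.
$$

If $\mu>0$, we can also use $\alpha b=(I-B)v$ to sum (8) over $m$. Together with (9), this gives

$$
E_2=\Bigl\|\sum_{r+s\le R-3}B^rV_s\bigl(I-B^{R-2-r-s}\bigr)v\Bigr\|\le\alpha^2\nu\sum_{r,s}(1-\alpha\lambda)^r(1-\alpha\mu)^s=\frac{\nu}{\lambda\mu}.
$$

Thus $\|I-PA\|\le\delta$. Transposing gives $\|I-AP\|\le\delta$, and therefore

$$
\|g_t+H_td_t^R\|\le\delta\|g_t\|,\qquad \|d_t^R\|\le\frac{1+\delta}{\lambda}\|g_t\|.
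$$

Lipschitz continuity of the Hessian gives

$$
\|g_{t+1}\|\le\|g_t+\eta_tH_td_t^R\|+\frac M2\eta_t^2\|d_t^R\|^2.
$$

The first term is at most $(1-\eta_t+\eta_t\delta)\|g_t\|$. Dividing by $\beta$ and using (5), we obtain

$$
u_{t+1}\le u_t-(1-\delta)\eta_tu_t+\frac{1-\delta}2(\eta_tu_t)^2.
$$

Since $\eta_tu_t=\min\{u_t,1\}$, this is (6). Its first case brings $u_t$ into $[0,1]$ within $t_0$ steps. From then on, its second case gives $u_{t+1}\le\frac{1+\delta}2u_t$. Finally, strong convexity gives $\lambda\|w_t-w^*\|\le\|g_t\|=\beta u_t$. ∎

### C. Proof of Theorem 2

If $\delta=0$, then $u_t=0$ and all later terms vanish. Otherwise, for $j\ge t$, inequality (6) gives

$$
u_{j+1}\le\delta u_j\exp\Bigl(\frac{1-\delta}{2\delta}u_j\Bigr).
$$

The geometric decay in Lemma 1 gives $\sum_{j\ge t}u_j\le2u_t/(1-\delta)$. Iterating therefore yields $u_{t+s}\le\delta^su_t\,e^{u_t/\delta}\le e^4\delta^su_t$. ∎

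### D. Proof of Theorem 3

For $t_0\le j\le t$, Lemma 1 gives $1\ge u_j\ge u_t>4\delta$. Hence (6) implies $u_{j+1}\le\frac14u_j^2+\frac12u_j^2$, that is,

$$
\tfrac34u_{j+1}\le\bigl(\tfrac34u_j\bigr)^2.
$$

Iterating from $u_{t_0}\le1$ proves the claim. ∎
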